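\documentclass[oneside]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\eigcount}{n_e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\numberwithin{equation}{section}

\begin{document}

\title[Exact eigenvalue counts in spectral gaps]{Exact eigenvalue counts in spectral gaps: a strictly local formula and a linear-time algorithm}
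\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F15, 65F50, 65F60}
\keywords{spectral gap, inertia, Fermi level, linear scaling, spectral localizer}

\begin{abstract}
The number of eigenvalues of a sparse symmetric $n\times n$ matrix below a spectral gap is the trace of a projector with exponentially decaying entries. Truncating this projector gives the exact count only at a radius that grows with $n$. We prove that the count itself is strictly local. Suppose that the absolute row sums are at most one, that the graph of the matrix is placed in a Euclidean space with edges of length at most one, and that the gap has half-width $\theta$. Then the count is exactly a sum of terms, each determined by a principal submatrix of radius $12/\theta$. The radius depends neither on $n$ nor on the dimension of the space, and it is optimal up to a constant factor. As a consequence, all gaps above a fixed width can be found, together with their exact eigenvalue counts, in deterministic $O(n)$ time on every class of bounded degree graphs with property~A. This covers meshes in every dimension, all bounded degree classes with strongly sublinear separators, and some classes without such separators. For strongly sublinear separators we also give a zero-error algorithm with expected cost $n(\theta^{-1}\log n)^{O(1)}$ and no restriction on the degrees. On expander graphs no local formula exists.
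\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

We study the problem of finding the gaps in the spectrum of a sparse real symmetric $n\times n$ matrix $A$ together with their \emph{labels}, where the label of a gap is the exact number of eigenvalues below it. Write the eigenvalues as $\lambda_1\le\dots\le\lambda_n$. The labels are what is needed to answer the usual form of the question: given $k$, find a number $\mu$ with $\lambda_k<\mu<\lambda_{k+1}$.

The main application is in electronic structure theory, where $k$ is the number of occupied states of an insulator and $\mu$ is the Fermi level. Linear scaling methods approximate the spectral projector $P_\mu$ associated with the eigenvalues below $\mu$, and they must be given $\mu$ or determine it along the way \cite{BBR13}. An approximate label does not suffice in general. A single defect state splits a gap into two gaps whose labels differ by one, however large the system is.

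The classical way to obtain a label is to read the inertia of $A-\mu I$ from an $LDL^T$ factorization; see, e.g., \cite{JL17}. This is exact, but even with nested dissection it takes $O(n^{3/2})$ operations on two-dimensional meshes and $O(n^2)$ on three-dimensional ones \cite{LRT79}.

A second approach estimates $\trace(P_\mu)$ stochastically. Benzi, Rinelli and Simunec \cite{BRS24} showed that the gaps of relative width $\theta$ can be located by a single Lanczos run of about $\theta^{-1}\log n$ steps from a random vector. They also observed that Hutchinson's estimator needs on the order of $n$ vectors to label a gap in the middle of the spectrum. For this reason their algorithm returns only estimates of the labels.

A third approach uses the exponential decay of the entries of $P_\mu$, through truncation, probing or incomplete factorization \cite{BBR13,FSS21,Etter20}. A fixed truncation radius gives a fixed error \emph{per row}, so the radius must grow like $\theta^{-1}\log n$ if the trace is to be rounded correctly. On a quasi-uniform mesh this costs a power of $\log n$. On a graph whose balls grow exponentially, a neighborhood of that radius can be the whole graph.

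Here we show that the growth of the radius can be avoided altogether. We construct numbers $\nu_1,\dots,\nu_n$ that add up to $\trace(P_\mu)$ exactly, as the diagonal entries of $P_\mu$ do, but such that $\nu_v$ does not depend at all on the entries of $A$ at distance more than $12/\theta$ from $v$. The idea is to write the label as the integral of the Chern character of a family of invertible matrices, each of which sees only a bounded portion of $A$. The cutoff changes the integrand but not the integral. From this formula we derive a deterministic algorithm that finds and labels all gaps above a fixed width in $O(n)$ operations, for a very wide range of sparsity patterns. The results are theoretical: the constants in the operation counts are large, and we make no claim about practical performance.

Section~\ref{sec:overview} fixes the notation and states the results. The local formula is proved in Section~\ref{sec:analysis}. In Section~\ref{sec:algorithm} we turn it into an algorithm, give a variant suited to narrow gaps, and compare with earlier work. Section~\ref{sec:examples} contains examples and lower bounds, and Section~\ref{sec:conclusions} closes the paper.

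\section{Overview of the results}
\label{sec:overview}

Let $G$ be the graph of $A=(a_{uv})$, with vertices $1,\dots,n$ and an edge $uv$ whenever $u\ne v$ and $a_{uv}\neq0$. We write $\Lambda(A)$ for the spectrum, $\eigcount(\mu)$ for the number of eigenvalues smaller than $\mu$, and $\norm{\cdot}$ for the Euclidean and spectral norms. Throughout, $n\ge2$, $0<\theta\le1$, and $A$ is scaled so that
\begin{equation}
\label{eq:scaling}
\sum_{v}\abs{a_{uv}}\le1\qquad\text{for all }u.
\end{equation}
In particular $\Lambda(A)\subset[-1,1]$. If $G$ has maximum degree $D$, this scaling differs from scaling by $\norm A$ by a factor of at most $\sqrt{D+1}$.

\subsection{A local formula for the count}

A \emph{layout} of $G$ is a family of points $y_v\in\R^N$, not necessarily distinct, such that $\norm{y_u-y_v}\le1$ for every edge $uv$. The positions of the atoms of a molecule or of the nodes of a mesh are typical examples, but $N$ is arbitrary and may grow with $n$. For $R>0$, let $U_v(R)$ be the vertex set of the connected component of $v$ in the subgraph induced on $\{u:\norm{y_u-y_v}\le R\}$. Our main result is the following.

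\begin{theorem}
\label{thm:local}
Let $A$ be real symmetric or complex Hermitian, with $\sum_{v\ne u}\abs{a_{uv}}\le1$ for all $u$, and let $(y_v)$ be a layout of its graph. If $\dist(\mu,\Lambda(A))\ge\theta$, then
\begin{equation}
\label{eq:local}
\eigcount(\mu)=\sum_{v=1}^n\nu_v,
\end{equation}
where the real number $\nu_v$, defined in \eqref{eq:charge}, is determined by $\theta$, the principal submatrix of $A-\mu I$ on $U_v(12/\theta)$ with the row $v$ marked, and the vectors $y_u-y_v$ for $u\in U_v(12/\theta)$.
\end{theorem}

We call $\nu_v$ the \emph{charge} of $v$. There is no error term in \eqref{eq:local}. No periodicity is assumed, and the principal submatrices involved need not have a gap at $\mu$.

\subsection{Labelled gaps in linear time}

The \emph{labelled gap problem} is the following. Given $A$ and $\theta$, return a list of intervals that contain no eigenvalue of $A$, each with the value of $\eigcount$ on it, whose union contains every $\mu\in[-1,1]$ with $\dist(\mu,\Lambda(A))\ge\theta$. A solution provides a point of $(\lambda_k,\lambda_{k+1})$ for every $k$ with $\lambda_{k+1}-\lambda_k\ge2\theta$. The matrix is given by the list of its nonzero entries. Arithmetic operations, square roots, comparisons and roundings have unit cost.

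A \emph{fractional partition} of a graph assigns weights $w_S\ge0$ to connected vertex sets $S$, so that $\sum_{S\ni v}w_S=1$ for every vertex $v$. The \emph{defect} of an edge $uv$ is $1-\sum_{S\ni u,v}w_S$. An \emph{$(\varepsilon,K)$-partition} is a fractional partition whose sets have at most $K$ vertices and whose defects are at most $\varepsilon$. A class of graphs of bounded degree has \emph{property~A} if for every $\varepsilon>0$ there is a $K$ such that all its graphs have an $(\varepsilon,K)$-partition.

This is one of the equivalent forms of a notion due to Yu \cite{Yu00}; see \cite{Elek21}. It holds for every subgraph-closed class of bounded degree whose graphs, for each $\varepsilon>0$, can be cut into pieces of bounded size by deleting a fraction $\varepsilon$ of the vertices \cite{Elek21}. In particular it holds for bounded degree classes with \emph{strongly sublinear separators}, meaning that for some $\sigma<1$ every $m$-vertex subgraph has a balanced separator of size $O(m^\sigma)$. Small separators are not necessary, as Example~\ref{ex:butterfly} shows.

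\begin{theorem}
\label{thm:linear}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\theta$ and a class of bounded degree graphs with property~A. For matrices whose graph is in the class, the labelled gap problem can be solved deterministically in $O(n)$ operations.
\item[(b)] Fix $d$. Given a layout in $\R^d$ with $O(1)$ vertices in each unit cube, the labelled gap problem can be solved deterministically in $O(n)\cdot(2/\theta)^{O(d^2)}$ operations.
\end{enumerate}
\end{theorem}

No layout has to be supplied in (a), but the constant can grow very quickly as $\theta\to0$. When separators are available, a different method has polynomial dependence on $1/\theta$, at the price of logarithmic factors in $n$.

\begin{theorem}
\label{thm:narrow}
Fix a class of graphs with strongly sublinear separators, with no bound on the degrees. For matrices whose graph is in the class, the labelled gap problem is solved by a randomized algorithm that is always correct and uses $n(\theta^{-1}\log n)^{O(1)}$ operations in expectation. The exponent depends only on the class.
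\end{theorem}

\section{Analysis of the local formula}
\label{sec:analysis}

In this section we prove Theorem~\ref{thm:local}. By appending a zero coordinate we may assume that $N$ is even. Set
\[
H=\theta^{-1}(A-\mu I),\qquad z_v=\theta y_v/4.
\]
We will use only the following three facts:
\begin{equation}
\label{eq:hypotheses}
H^2\succeq I,\qquad \norm{z_u-z_v}\le\tfrac14\ \text{ if }H_{uv}\ne0,\qquad \sum_v\abs{H_{uv}}\,\norm{z_u-z_v}\le\tfrac14\ \text{ for all }u.
\end{equation}

\subsection{A family of invertible matrices}

Let $\gamma_1,\dots,\gamma_N$ be pairwise anticommuting Hermitian matrices of order $2^{N/2}$ with $\gamma_j^2=I$; they can be taken to be Kronecker products of Pauli matrices. The matrix $\gamma_0=i^{N/2}\gamma_1\cdots\gamma_N$ is Hermitian, squares to $I$ and anticommutes with the others, and
\begin{equation}
\label{eq:gammatrace}
\trace(\gamma_0\gamma_1\cdots\gamma_N)=(-2i)^{N/2}.
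\end{equation}
For $x\in\R^N$ put $\gamma(x)=\sum_{j\ge1}x_j\gamma_j$, so that $\gamma(x)^2=\norm x^2I$.

Fix a smooth radial function $\chi:\R^N\to[0,1]$ with $\chi(x)=1$ for $\norm x\le5/4$ and $\chi(x)=0$ for $\norm x\ge3/2$. For $x\in\R^N$ let $C(x)=\diag(\chi(x-z_v))_v$, and define
\begin{equation}
\label{eq:localizer}
B(x)=C(x)HC(x)+I-C(x)^2,\qquad M(x)=B(x)\otimes\gamma_0+\bigoplus_{v=1}^n\gamma(x-z_v).
\end{equation}
Thus $B(x)$ agrees with $H$ near $x$ and with the identity far from $x$. The matrix $M(x)$ is a tapered form of the spectral localizer of Loring and Schulz-Baldes \cite{LSB17,LSB18,CSB25}. We regard it as an $n\times n$ array of blocks of order $2^{N/2}$.

The cutoff can create boundary states that make $B(x)$ singular. Such states lie away from $x$, where the second term of $M(x)$ is large. The next lemma makes this precise, with a bound that does not involve $n$ or $N$.

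\begin{lemma}
\label{lem:gap}
If \eqref{eq:hypotheses} holds, then $M(x)^2\succeq\frac1{32}I$ for every $x\in\R^N$.
\end{lemma}

\begin{proof}
We use Schur's test: if the norms of the blocks of a matrix have all row and column sums at most $c$, then the matrix has norm at most $c$.

Let $\Delta=\diag(\norm{x-z_v})_v$. The anticommutation relations give
\[
M^2=(B^2+\Delta^2)\otimes I+E,\qquad E_{uv}=B_{uv}\,\gamma_0\,\gamma(z_u-z_v).
\]
Since $\abs{B_{uv}}\le\abs{H_{uv}}$ for $u\ne v$, we have $\norm E\le1/4$.

Now let $\Phi=\diag(\max\{0,1-\norm{x-z_v}\})_v$. If $\Phi_{vv}>0$, then $\chi(x-z_u)=1$ for $u=v$ and for every neighbor $u$ of $v$. Hence $\Phi B=\Phi H$. Moreover $\abs{\Phi_{uu}-\Phi_{vv}}\le\norm{z_u-z_v}$, so $\norm{H\Phi-\Phi H}\le1/4$. Finally $0\le1-\Phi_{vv}\le\Delta_{vv}$. For any vector $\psi$ we obtain
\[
\norm\psi\le\norm{\Phi\psi}+\norm{\Delta\psi}\le\norm{H\Phi\psi}+\norm{\Delta\psi}\le\norm{B\psi}+\tfrac14\norm\psi+\norm{\Delta\psi}.
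\]
Therefore $\norm{B\psi}^2+\norm{\Delta\psi}^2\ge\frac9{32}\norm\psi^2$, and $M^2\succeq(\frac9{32}-\frac14)I$.
\end{proof}

\subsection{The charges}

By Lemma~\ref{lem:gap}, the matrix $J(x)=\sign M(x)=M(x)(M(x)^2)^{-1/2}$ depends smoothly on $x$. Let $M_0$ and $J_0$ be the corresponding matrices for $H=I$, that is, for $B=I$. Consider the matrix-valued differential form
\[
J(\de J)^N=\sum_{\pi}\operatorname{sgn}(\pi)\,J\,\partial_{\pi(1)}J\cdots\partial_{\pi(N)}J\;\de x,
\]
where $\pi$ runs over the permutations of $1,\dots,N$ and $\de x=\de x_1\wedge\dots\wedge\de x_N$. Taking the trace of the $v$-th diagonal block, we define a smooth function $\omega_v$ and the charge $\nu_v$ by
\begin{equation}
\label{eq:charge}
\omega_v(x)\,\de x=\trace\big[J(\de J)^N-J_0(\de J_0)^N\big]_{vv},\qquad \nu_v=\operatorname{Re}\Big(\frac1{c_N}\int_{\R^N}\omega_v(x)\,\de x\Big).
\end{equation}
Here $c_N=-(-2i)^{N/2}N!\,\abs{\mathbb S^N}$, and $\abs{\mathbb S^N}$ is the area of the unit sphere in $\R^{N+1}$.

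\begin{lemma}
\label{lem:locality}
The function $\omega_v$ vanishes for $\norm{x-z_v}\ge3/2$. For $\norm{x-z_v}<3/2$, its value is unchanged if the whole construction is carried out with the index set $U=U_v(12/\theta)$ in place of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
On the open set $\norm{x-z_v}>3/2$, row and column $v$ of $B$ are those of the identity. The block $M_{vv}$ is then a direct summand of $M$, and it equals the corresponding summand of $M_0$. So $\omega_v=0$ on this set, and by continuity on its closure.

Suppose that $\norm{x-z_v}<3/2$. Every $u$ with $\chi(x-z_u)\ne0$ satisfies $\norm{z_u-z_v}<3$, i.e., $\norm{y_u-y_v}<12/\theta$. If $u\in U$, $u'\neq u$ and $B_{uu'}\ne0$, then $u'$ is such a vertex and is adjacent to $u$, so $u'\in U$. Hence, on the whole open ball, $M$ is block diagonal with respect to $U$ and its complement. The same is then true of $J$ and of its derivatives, and their blocks on $U$ are computed from the block of $M$ on $U$. This also applies to $M_0$ and $J_0$.
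\end{proof}

After the translation $x\mapsto x+z_v$, Lemma~\ref{lem:locality} shows that $\nu_v$ depends only on the data listed in Theorem~\ref{thm:local}.

\subsection{The sum of the charges}

It remains to prove \eqref{eq:local}. We do this by contracting the layout to a single point, which does not change the total charge.

\begin{proposition}
\label{prop:sum}
If \eqref{eq:hypotheses} holds, then $\sum_v\nu_v$ is the number of negative eigenvalues of $H$.
\end{proposition}

\begin{proof}
Replace each $z_v$ by $tz_v$, with $0\le t\le1$. Conditions \eqref{eq:hypotheses} continue to hold, so $J$ and $J_0$ are smooth on $\R^N\times[0,1]$. Let $\de$ now denote the exterior derivative in $(x,t)$, and set
\[
\alpha=\trace\big(J(\de J)^N\big)-\trace\big(J_0(\de J_0)^N\big).
\]
Differentiating $J^2=I$ shows that $J$ anticommutes with $\de J$. As $N+1$ is odd, $J(\de J)^{N+1}J=-(\de J)^{N+1}$. Taking traces gives
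\[
\de\trace\big(J(\de J)^N\big)=\trace\big((\de J)^{N+1}\big)=0.
\]
The same holds for $J_0$, so $\alpha$ is closed. It vanishes for $\norm x>3/2+\max_v\norm{z_v}$, where $M=M_0$. By Stokes' theorem, the integral of $\alpha$ over $\R^N\times\{t\}$ is independent of $t$. For $t=1$ it equals $\sum_v\int\omega_v\,\de x$.

For $t=0$ we have $B=\chi^2H+(1-\chi^2)I$. Diagonalizing $H$ by a constant unitary matrix splits $M$ into one summand for each eigenvalue $\lambda$ of $H$, namely
\[
b(x)\gamma_0+\gamma(x),\qquad b=\lambda\chi^2+1-\chi^2 .
\]
The sign of this summand is $J_\lambda=\sum_{j=0}^Ns_j\gamma_j$, where $s=(b,x)/\norm{(b,x)}\in\mathbb S^N$. The matrix $J_0$ consists of $n$ copies of the sign obtained for $\lambda=1$.

Expand $\trace(J_\lambda(\de J_\lambda)^N)$ into the terms $\trace(\gamma_{j_0}\cdots\gamma_{j_N})\,s_{j_0}\,\de s_{j_1}\wedge\dots\wedge\de s_{j_N}$, in which $j_1,\dots,j_N$ are distinct. If $j_0$ is one of these indices, the product of matrices reduces to a product of $N-1$ distinct generators. Such a product anticommutes with any remaining generator and has trace zero. By \eqref{eq:gammatrace}, the other terms add up to
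\[
(-2i)^{N/2}N!\sum_{j=0}^N(-1)^js_j\,\de s_0\wedge\dots\wedge\widehat{\de s_j}\wedge\dots\wedge\de s_N .
\]
The last sum is the pullback under $s$ of the area form of $\mathbb S^N$. Since $b$ is radial, we can write $s=(\cos\varphi(\rho),\,\sin\varphi(\rho)\,x/\rho)$, with $\rho=\norm x$ and $\varphi\in[0,\pi]$. The integral of the pullback over $\rho\le3/2$ is
\[
\abs{\mathbb S^{N-1}}\int_{\varphi(0)}^{\varphi(3/2)}\sin^{N-1}\varphi\,\de\varphi .
\]
The upper limit does not depend on $\lambda$. The lower limit is $0$ if $\lambda>0$ and $\pi$ if $\lambda<0$. After subtracting the value for $\lambda=1$ we are left with $0$ in the first case and with $-\abs{\mathbb S^N}$ in the second. So each negative eigenvalue contributes $c_N$ to the integral of $\alpha$, and each positive eigenvalue contributes zero.
\end{proof}

This completes the proof of Theorem~\ref{thm:local}.

\begin{remark}
The theorem is a statement about inertia, so it also applies to a pencil $(A,S)$ with a sparse positive definite overlap matrix $S$. One applies it, with shift zero, to the suitably scaled matrix $A-\mu S$. No factorization of $S$ is involved.
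\end{remark}

\section{Final algorithm}
\label{sec:algorithm}

Three tasks remain for Theorem~\ref{thm:linear}: evaluating \eqref{eq:local}, finding a layout with small sets $U_v$, and certifying the gaps. Each must be done without losing a factor of $\log n$.

\subsection{Evaluating the charges}

Each charge is needed to accuracy $O(1/n)$, so its cost grows with $n$. However, the count is stable under perturbations of size comparable to $\theta$. We can therefore round the data first, after which only boundedly many different charges occur.

\begin{proposition}
\label{prop:evaluate}
Suppose that a layout in $\R^N$, $N\ge2$, is given, with $\abs{U_v(50/\theta)}\le K$ for all $v$. If $\mu\in[-1,1]$ and $\dist(\mu,\Lambda(A))\ge\theta$, then $\eigcount(\mu)$ can be computed deterministically in $n(NK/\theta)^{O(N)}$ operations.
\end{proposition}

\begin{proof}
As before we may assume that $N$ is even.

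\emph{Rounding.} Each row of $A-\mu I$ has at most $K$ nonzero entries. Round them toward zero to multiples of $\theta/(2K)$. The perturbation is symmetric and has norm at most $\theta/2$. The new matrix thus has $\eigcount(\mu)$ negative eigenvalues, no eigenvalue in $(-\theta/2,\theta/2)$, and off-diagonal absolute row sums at most one.

Next round the coordinates of each $y_v$ to the nearest multiple of $1/N$, which moves the point by at most $1/2$, and divide all coordinates by two. The result is a layout, and its sets $U_v(24/\theta)$ are contained in the original sets $U_v(50/\theta)$. We apply Theorem~\ref{thm:local} to the rounded data, with $\theta/2$ in place of $\theta$.

The data determining $\nu_v$ can now be written as a string of $\ell=(NK/\theta)^{O(1)}$ bits. We form the $n$ strings by breadth-first search and group equal strings by radix sort, in $n(NK/\theta)^{O(1)}$ operations. Let $q\le\min\{n,2^\ell\}$ be the number of distinct strings. It suffices to compute one charge for each of them with error at most $1/(4n)$, to add the charges with their multiplicities, and to round the sum.

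\emph{Derivative bounds.} Take $\chi(x)=\chi_0(\norm x^2)$, where $\chi_0$ is the usual smooth step built from $e^{-1/t}$. It satisfies $\abs{\chi_0^{(k)}}\le(2k)^{O(k)}$ for $k\ge1$. Since $\norm H=O(1/\theta)$, the chain and product rules bound every partial derivative of $M$ of order $k\ge1$ by $(2k/\theta)^{O(k)}$.

For $\norm{x-z_v}<3/2$, restrict $M$ to the block $U$ of Lemma~\ref{lem:locality}. The eigenvalues of this block have modulus between $1/6$ and $O(1/\theta)$. Hence $(I+J)/2$ is the Cauchy integral of the resolvent over a contour of length $O(1/\theta)$, on which the resolvent has norm at most $6$. A derivative of order $k$ of the resolvent is a sum of at most $k^k$ products, one for each ordered partition of the $k$ differentiations. Each product contains at most $k+1$ resolvents, and derivatives of $M$ of total order $k$. So the derivatives of $J$ of order $k$ are also bounded by $(2k/\theta)^{O(k)}$, and likewise for $J_0$. By the product rule there is an absolute constant $c$ such that
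\[
\abs{\partial_j^k\omega_v(x)}\le(k/\theta)^{ck}\qquad\text{for all }x\in\R^N,\quad 1\le j\le N,\quad k\ge N.
\]

\emph{Quadrature.} For a smooth compactly supported function $g$ on $\R$ and $k\ge2$, Poisson summation shows that the trapezoidal rule with step $h$ has error at most $h^k\int\abs{g^{(k)}}$. The function $\omega_v$ is supported in a cube of side $3$. Applying the bound in one variable at a time, the product rule with $h\le1$ has error at most $N4^Nh^k(k/\theta)^{ck}$. With
\[
k=N+\lceil\log_2n\rceil,\qquad h=\tfrac1{64}(k/\theta)^{-c},
\]
this error is below $1/(8n)$, and there are $(k/\theta)^{O(N)}$ nodes. Note that $\abs{c_N}\ge1$.

At each node we need $\omega_v$ to within $4^{-N}/(8n)$. We obtain $\chi$ and its gradient from the exponential series. We obtain $J$ and its first derivatives from the binomial series for $(M^2)^{-1/2}$, which after scaling converges geometrically with ratio $1-\Omega(\theta^2)$. Together with the $N!$ products in \eqref{eq:charge}, one charge costs $K^{O(1)}(N\theta^{-1}\log_2n)^a$ operations, where $a=O(N)$.

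\emph{Total cost.} We have $\log_2n\le\ell+\log_2(n/q)$, and $(\log_2t)^a\le(2a)^at$ for $t\ge1$. Therefore
\[
q\,(\log_2n)^a\le2^a\big(\ell^a+(2a)^a\big)\,n=n(NK/\theta)^{O(N)},
\]
which proves the claim.
\end{proof}

\subsection{Choosing the layout}

We first show that a good fractional partition can be found in linear time whenever one exists. The standard multiplicative weights method would need about $\log n$ passes over the graph. We stop it early and repair the few bad edges recursively.

\begin{lemma}
\label{lem:partition}
Fix $\varepsilon$, $K$ and $D\ge2$. If $G$ has maximum degree at most $D$ and has an $(\varepsilon,K)$-partition, then a $(5\varepsilon,K)$-partition of $G$ can be computed deterministically in $O(n)$ operations.
\end{lemma}

\begin{proof}
A fractional partition can be \emph{restricted} to a vertex set $Z$ by replacing each set $S$ with the components of $S\cap Z$. This preserves the defects of the edges inside $Z$. In particular, every induced subgraph $F$ of $G$ has an $(\varepsilon,K)$-partition. We write $\abs F$ for its number of vertices.

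\emph{One partition.} Give the edges of $F$ positive costs, and let $c(v)$ be the total cost of the edges of $F$ at $v$. Let $W$ be a nonempty set of vertices of $F$, with an $(\varepsilon,K)$-partition $(w_S)$ of $F[W]$. For each edge of $F[W]$, the sets containing exactly one endpoint have total weight at most $2\varepsilon$. Writing $c(S,W\setminus S)$ for the cost of the edges between $S$ and $W\setminus S$, we get
\[
\sum_Sw_S\,c(S,W\setminus S)\le\varepsilon\sum_{v\in W}c(v)=\varepsilon\sum_Sw_S\sum_{v\in S}c(v).
\]
So some connected $S\subset W$ with $\abs S\le K$ satisfies $c(S,W\setminus S)\le\varepsilon\sum_{v\in S}c(v)$. Starting from all the vertices of $F$ and removing such sets one after another, we obtain an ordinary partition whose cut edges carry at most a fraction $2\varepsilon$ of the total cost. There are $O(\abs F)$ candidate sets and each removal affects $O(1)$ of them. This takes $O(\abs F)$ operations.

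\emph{Averaging.} Start with unit costs and compute $T$ such partitions, doubling the costs of the cut edges after each one. The total cost grows by a factor of at most $(1+2\varepsilon)^T\le2^{3\varepsilon T}$. Call an edge \emph{bad} if it is cut more than $4\varepsilon T$ times. At most a fraction $2^{-\varepsilon T}$ of the edges are bad. In the average $w$ of the $T$ partitions, all other edges have defect at most $4\varepsilon$.

\emph{Recursion.} Begin with $F=G$ at depth $j=1$. At depth $j$, run the averaging step with
\[
r=\lceil2j^2/\varepsilon\rceil,\qquad T=\lceil(r+3)\varepsilon^{-1}\log_2D\rceil .
\]
If there is no bad edge, return $w$. Otherwise let $Z_t$ be the set of vertices within distance $t$, in $F$, of an endpoint of a bad edge. Then $\abs{Z_r}\le D^{r+2}2^{-\varepsilon T}\abs F\le\abs F/2$. Compute a fractional partition $w'$ of $F[Z_r]$ at depth $j+1$. For $t=0,\dots,r-1$, combine the restriction of $w'$ to $Z_t$ with the restriction of $w$ to the complement of $Z_t$. Return the average of these $r$ fractional partitions.

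An edge has exactly one endpoint in $Z_t$ for at most one $t$, and an edge with no endpoint in $Z_t$ is not bad. The largest defect $\delta_j$ returned at depth $j$ therefore satisfies
\[
\delta_j\le\max\{4\varepsilon,\delta_{j+1}\}+\frac{\varepsilon}{2j^2}.
\]
Hence $\delta_1\le4\varepsilon+\varepsilon\pi^2/12\le5\varepsilon$. The total cost is $\sum_jO(2^{-j}j^2n)=O(n)$.
\end{proof}

A fractional partition gives a layout by taking square roots of the weights, as in Yu's embedding of spaces with property~A \cite{Yu00}. A coloring keeps the dimension bounded.

\begin{lemma}
\label{lem:layout}
Given a $(\delta,K)$-partition of a graph of maximum degree at most $D$, $D\ge2$, one can compute in $O(n)$ operations a layout in $\R^N$ such that $\abs{U_v(R)}\le D^K$ for all $v$ and all $R<\delta^{-1/2}$. Here $N$ and the implied constant depend only on $D$ and $K$.
\end{lemma}

\begin{proof}
Color the sets of the partition greedily, so that distinct sets at graph distance at most $K$ receive different colors. The number $N$ of colors is bounded in terms of $D$ and $K$. Let $e_S\in\R^N$ be the coordinate vector of the color of $S$, and put
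\[
y_v=(2\delta)^{-1/2}\sum_{S\ni v}\sqrt{w_S}\,e_S.
\]
If $u$ and $v$ are at graph distance at most $K$, all the sets containing $u$ or $v$ have different colors. Thus
\[
\norm{y_u-y_v}^2=\delta^{-1}\Big(1-\sum_{S\ni u,v}w_S\Big).
\]
This is at most $1$ for an edge. It equals $\delta^{-1}$ if the graph distance is exactly $K$, because no set then contains both vertices. So the connected set $U_v(R)$ has no vertex at distance $K$ from $v$, and it lies in the ball of radius $K-1$.
\end{proof}

\subsection{Detecting gaps}

The same partition yields a local test for a gap. Tests of this type are known; see \cite[Proposition~4]{CSB25} for lattices and \cite{Sako14} for the localization of operator norms. For a fractional partition $(w_S)$, let $s(\mu)$ be the minimum, over the sets with $w_S>0$, of the smallest singular value of the matrix formed by the columns of $A-\mu I$ indexed by $S$.

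\begin{lemma}
\label{lem:test}
If all defects are at most $\delta$, then $\dist(\mu,\Lambda(A))\le s(\mu)\le\dist(\mu,\Lambda(A))+\sqrt{2\delta}$.
\end{lemma}

\begin{proof}
The first inequality is clear. For the second, let $\psi$ be a unit eigenvector for an eigenvalue closest to $\mu$, and let $\Pi_S$ be the coordinate projector onto $S$, so that $\sum_Sw_S\Pi_S=I$. The Cauchy--Schwarz inequality and \eqref{eq:scaling} give
\[
\sum_Sw_S\norm{(A\Pi_S-\Pi_SA)\psi}^2\le\sum_{u,v}\abs{a_{uv}}\,\psi_v^2\sum_Sw_S\big(1_S(u)-1_S(v)\big)^2\le2\delta .
\]
By Minkowski's inequality,
\[
s(\mu)\le\Big(\sum_Sw_S\norm{(A-\mu I)\Pi_S\psi}^2\Big)^{1/2}\le\norm{(A-\mu I)\psi}+\sqrt{2\delta}.\qedhere
\]
\end{proof}

\subsection{Algorithm summary and computational cost}

The three components are combined in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Labelled gap finder}
\label{alg:main}
\begin{algorithmic}[1]
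\Require Sparse symmetric $A$ satisfying \eqref{eq:scaling}, target half-width $\theta$
\Ensure A solution of the labelled gap problem
\State Compute a fractional partition with defects at most $\delta=(\theta/101)^2$.
\State Compute a layout by Lemma~\ref{lem:layout}, unless one is given.
\State Choose $O(1/\theta)$ points $\mu_j\in[-1,1]$ such that each point of $[-1,1]$ is within $\theta/4$ of one of them.
\For{each $j$ with $s(\mu_j)\ge3\theta/4$}
\State Compute $\eigcount(\mu_j)$ by Proposition~\ref{prop:evaluate}, with $\theta/2$ in place of $\theta$.
\State Output the interval $[\mu_j-\theta/4,\mu_j+\theta/4]$ with the label $\eigcount(\mu_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $\sqrt{2\delta}\le\theta/4$, Lemma~\ref{lem:test} shows that every accepted $\mu_j$ has distance at least $\theta/2$ from the spectrum. The output intervals are therefore free of eigenvalues and correctly labelled. Conversely, if $\dist(\mu,\Lambda(A))\ge\theta$ and $\abs{\mu-\mu_j}\le\theta/4$, then $\mu_j$ is accepted. Testing $\mu_j$ amounts to checking that one matrix of order $\abs S$ is positive semidefinite for each set $S$ of the partition.

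For (a), apply Lemma~\ref{lem:partition} with $\varepsilon=\delta/5$ and the value of $K$ provided by property~A. As $100/\theta<\delta^{-1/2}$, Lemma~\ref{lem:layout} bounds both $N$ and $\abs{U_v(100/\theta)}$ independently of $n$. Every step then takes $O(n)$ operations.

For (b), let $m=\lceil d/\delta\rceil$. Consider the $m$ tilings of $\R^d$ by half-open cubes of side $m$ obtained by shifting a fixed one by $t(1,\dots,1)$, $t=0,\dots,m-1$. An edge is cut by at most $d$ of them. Splitting the vertices of each cube into components and averaging over $t$ gives a fractional partition with defects at most $\delta$ and sets of size $O(m^d)$. The tests thus cost $O(n)\cdot(2/\theta)^{O(d)}$. Proposition~\ref{prop:evaluate} applies to the given layout with $N\le d+1$ and $K=O(\theta^{-d})$, which yields the stated bound.
\end{proof}

\subsection{A variant for narrow gaps}

We now prove Theorem~\ref{thm:narrow}. Here we compute the moments $\trace(A^j)$, $j\le r$, exactly. The balls of radius $r$ may be very large, so we remove vertices as we go, in an order that keeps the remaining balls small.

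Let $W$ be the set of vertices present just before $v$ is removed, and let $A_W$ be the corresponding principal submatrix. Cramer's rule gives the identity of formal power series
\[
g_v(z):=\sum_{j\ge0}(A_W^j)_{vv}\,z^j=\frac{\det(I-zA_{W\setminus\{v\}})}{\det(I-zA_W)}.
\]
The product over all $v$ telescopes to $1/\det(I-zA)$. Taking logarithmic derivatives, we find, for any order of removal,
\begin{equation}
\label{eq:moments}
\sum_{j\ge1}\trace(A^j)\,z^j=\sum_v\frac{zg_v'(z)}{g_v(z)}.
\end{equation}
Modulo $z^{r+1}$, the series $g_v$ depends only on the ball of radius $r$ about $v$ in $G[W]$.

Let $\nabla_r(G)$ be the largest ratio of edges to vertices among the simple graphs obtained from a subgraph of $G$ by contracting disjoint connected sets of radius at most $r$. Dvo\v r\'ak and Norin \cite{DN16} proved that on any class with strongly sublinear separators, $\nabla_r(G)$ is bounded by a polynomial in $r$. Fix a positive integer $\xi\ge2\nabla_r(G)$. The next lemma combines random sampling with the closure argument of Drange et al.\ \cite{Drange16}. Bounds of the same kind appear in \cite{SCN26}.

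\begin{lemma}
\label{lem:balls}
For all $m,r\ge1$ there is a set $X$ of at most $8\xi^3r^2(n/m)\ln(2n)$ vertices such that every ball of radius $r$ in $G-X$ has at most $m$ vertices.
\end{lemma}

\begin{proof}
We may assume $m<n$. Put $p=\xi^2r$. There are at most $(2n)^{p+1}$ balls of radius $r$ in the graphs $G-Y$ with $\abs Y\le p$. By a union bound, with positive probability a sample of $\lceil(p+1)(n/m)\ln(2n)\rceil$ random vertices meets all those balls that have more than $m$ vertices. Let $X_0$ be such a sample.

Start with the vertices of $X_0$ as singleton clusters, and let $X$ always denote the union of the clusters. Say that $u\notin X$ \emph{sees} a cluster if it is joined to it by a path of length at most $r$ with only its last vertex in $X$. As long as some vertex sees $\xi$ clusters, form a new cluster from the $\xi$ corresponding paths without their last vertices. It has radius at most $r$ and size at most $\xi r$, and it is adjacent to $\xi$ earlier clusters. After $t$ steps, contracting the clusters gives $\xi t\le\nabla_r(G)(\abs{X_0}+t)$, so $t\le\abs{X_0}$. The process thus ends with $\abs X\le(1+\xi r)\abs{X_0}$, which is within the stated bound.

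For $u\notin X$, let $Y$ be the union of the clusters seen by $u$. Then $\abs Y\le p$, and the balls of radius $r$ about $u$ in $G-X$ and in $G-Y$ coincide. This ball misses $X_0$, so it has at most $m$ vertices.
\end{proof}

Algorithm~\ref{alg:moments} computes neither these sets nor any separators. They enter only in the analysis.

\begin{algorithm}
\caption{Exact moments up to degree $r$}
\label{alg:moments}
\begin{algorithmic}[1]
\State Call \textsc{Remove}$(v,1)$ for every vertex $v$, and evaluate \eqref{eq:moments} modulo $z^{r+1}$.
\Procedure{Remove}{$v,j$}
\State If $v$ has already been removed, return.
\State Search the current graph breadth-first from $v$ to depth $r$, stopping if $2^j$ vertices are found.
\If{fewer than $2^j$ vertices were found}
\State Compute $g_v$ modulo $z^{r+1}$ and remove $v$.
\Else
\State Pick one of the $2^j$ vertices uniformly at random.
\State Call \textsc{Remove}$(u,j+1)$ for each $u$ on the tree path from $v$ to it, ends included.
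\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:moments}
Algorithm~\ref{alg:moments} computes $\trace(A),\dots,\trace(A^r)$ with $O(\xi^4r^4n\log^2n)$ operations in expectation.
\end{proposition}

\begin{proof}
Say that a call \emph{branches} if it makes a random choice. No call with $2^j>n$ branches. By downward induction on the level $j$, every call terminates with $v$ removed. Correctness follows from \eqref{eq:moments}.

Let $X_j$ be the set of Lemma~\ref{lem:balls} for $m=2^{j-1}$. In a branching call at level $j$, at most $2^{j-1}$ of the $2^j$ tree paths avoid $X_j$. Conditionally on the past, with probability at least $1/2$ the chosen path therefore contains a vertex of $X_j$ that is still present. This vertex is removed before the next call at level $j$ begins, so the event can occur at most $\abs{X_j}$ times. Hence level $j$ has at most $2\abs{X_j}$ branching calls in expectation, and level $j+1$ has at most $2(r+1)\abs{X_j}$ calls in expectation.

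A search at level $j$ scans $O(\xi2^j)$ edges, since each scanned edge joins two of the vertices found. Computing $g_v$ takes $r$ matrix-vector products on the scanned subgraph, so a call costs $O(r\xi2^j)$ apart from its recursive calls. The $n$ calls at level $1$ cost $O(r\xi n)$. Each of the $O(\log n)$ further levels costs $O(\xi^4r^4n\log n)$ in expectation. The series divisions in \eqref{eq:moments} add $O(r^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Let $h=\theta/2$ and $r=\lceil8h^{-2}\ln(4n)\rceil$. For $a\in\R$ and $x\in[-1,1]$, let $p_a(x)$ be the probability that a binomial variable with parameters $r$ and $(1+x)/2$ is at most $r(2+2a+h)/4$. This is a polynomial in $x$ of degree at most $r$. By Hoeffding's inequality it is at least $1-1/(4n)$ for $x\le a$, and at most $1/(4n)$ for $x\ge a+h$. The integer $k_a$ nearest to $\trace p_a(A)$ therefore satisfies
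\[
\#\{i:\lambda_i\le a\}\le k_a\le\#\{i:\lambda_i<a+h\}.
\]
Cover $[-1,1]$ by $O(1/\theta)$ intervals $[a,a+h]$. Output those with $k_{a-h}=k_{a+h}$, labelled by this common value. For such an interval $\#\{i:\lambda_i\le a+h\}\le k_{a+h}=k_{a-h}\le\#\{i:\lambda_i<a\}$, so it is free of eigenvalues and its label is correct. If $[a,a+h]$ contains a point at distance at least $\theta$ from the spectrum, then $(a-h,a+2h)$ contains no eigenvalue, and the interval is output. All the traces are linear combinations of the moments, and the cost follows from Proposition~\ref{prop:moments} with $\xi=r^{O(1)}$.
\end{proof}

\subsection{Literature comparison}

The locality results used in linear scaling methods bound the error made by truncating a matrix function or a factorization \cite{BBR13,FSS21,Etter20}. Within polynomial filtering the factor $\log n$ is unavoidable: for fixed $\theta$ and large $n$, approximating the step function to accuracy $1/n$ outside the gap requires degree of order $\theta^{-1}\log n$ \cite{EY07}. On quasi-uniform meshes, Theorem~\ref{thm:linear} removes the resulting logarithmic factors and reaches the size of the input. On graphs of exponential growth, the saving over truncation and probing is a power of $n$. Compared with \cite{BRS24}, our labels are exact and there is no failure probability. On the other hand, we need the entries of $A$, whereas the method of \cite{BRS24} needs only matrix-vector products and has a much milder dependence on $\theta$.

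The tools of Section~\ref{sec:analysis} come from index theory. In the work on the spectral localizer \cite{LSB17,LSB18,CSB25}, a Chern number of an infinite system is recovered from the signature of the localizer at one point $x$, and invertibility is proved by squaring, as in Lemma~\ref{lem:gap}. We use the construction in the opposite direction, recovering the signature of a finite matrix from the Chern character of the localizer as $x$ varies. The closest precedents for this point of view are Yu's proof of the coarse Baum--Connes conjecture for spaces that embed in Hilbert space \cite{Yu00}, and Kitaev's description of gapped local Hamiltonians by textures \cite{Kitaev09}. Both use Bott periodicity to show that the $K$-theory class of a gapped operator is of local origin, so qualitative locality is to be expected from their work. To our knowledge, the explicit identity \eqref{eq:local}, its optimal and dimension-free radius, and the computation of inertia in linear time are new.

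\section{Examples and lower bounds}
\label{sec:examples}

\subsection{Dependence on the gap width}

The radius in Theorem~\ref{thm:local} has the right order already for tridiagonal matrices with the layout $y_v=v$.

\begin{proposition}
Let $n\ge4$ be even and $\theta=1/(15n)$. Consider any expression of $\eigcount(0)$ as a sum of functions of the entries, valid for all symmetric tridiagonal matrices of order $n$ with \eqref{eq:scaling} and $\dist(0,\Lambda(A))\ge\theta$. Then some term depends on both $a_{11}$ and $a_{nn}$, whose vertices are at distance $1/(15\theta)-1$.
\end{proposition}

\begin{proof}
For $a,b\in\{0,2\}$, let $T_{ab}$ have off-diagonal entries $1$ and diagonal $(a,0,\dots,0,b)$. Its interior block of order $n-2$ is invertible. The inverse has entries in $\{0,\pm1\}$, zero diagonal, and off-diagonal corner entries $\pm1$. The Schur complement onto the two endpoints is thus
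\[
\begin{bmatrix}a&\pm1\\ \pm1&b\end{bmatrix}.
\]
By the block inversion formula, all entries of $T_{ab}^{-1}$ have modulus at most $5$. So $\norm{T_{ab}^{-1}}\le5n$, and the four matrices $T_{ab}/3$ satisfy the hypotheses. The Schur complement has one negative eigenvalue unless $a=b=2$, when it has none. The four counts $k_{ab}$ therefore satisfy $k_{00}-k_{02}-k_{20}+k_{22}=-1$. This alternating sum vanishes for every term that is independent of $a$ or of $b$.
\end{proof}

\subsection{Dependence on the matrix size}

In the next two examples the separators have size $n^{1-o(1)}$ and the diameter is $O(\log n)$. Nested dissection then saves no power of $n$. For small fixed $\theta$, probing at distance $\theta^{-1}\log n$ needs $n$ vectors.

\begin{example}
\label{ex:butterfly}
The butterfly graph of the fast Fourier transform has $q+1$ levels of $2^q$ vertices each. Cutting it after every $m$-th level leaves components with at most $m2^{m-1}$ vertices. Averaging over the $m$ offsets gives a $(1/m,\,m2^{m-1})$-partition. These graphs thus have property~A, and for fixed $\theta$ the labelled gap problem on them is solved in $O(n)$ operations.
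\end{example}

\begin{example}
\label{ex:cube}
Let $G$ be the hypercube $\{0,1\}^q$, with $n=2^q$. With the layout $y_v=v$, Theorem~\ref{thm:local} expresses the count through Hamming balls of radius $144/\theta^2$, for every $q$. Here it is essential that the theorem is dimension-free.

To compute the count, fix an integer $m>2(50/\theta)^2$. A greedy search among sign vectors gives a matrix $Q\in\R^{N\times q}$, with $N=O(m^2\log q)$, whose columns are unit vectors with pairwise inner products of modulus at most $1/(2m)$. Use the layout $y_v=Qv$. Vertices at Hamming distance $m$ then satisfy $\norm{y_u-y_v}^2\ge m/2$, so $\abs{U_v(50/\theta)}\le q^m$. For fixed $\theta$, Proposition~\ref{prop:evaluate} labels a given gap in $n\exp(O((\log\log n)^2))$ operations.
\end{example}

\subsection{Expander graphs}

Some geometric hypothesis is necessary. On an expander, no formula like \eqref{eq:local} can have terms of bounded size, or even of size $n/2$. The obstruction is the projector onto the constant vector, which also underlies the counterexamples in \cite{HLS02}.

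\begin{proposition}
Let $G$ be a regular graph whose normalized Laplacian $L$ has second smallest eigenvalue at least $\eta\in(0,1]$, and let $\mu=\theta=\eta/48$. Consider any expression of $\eigcount(\mu)$ as a sum of functions of the entries, valid for all symmetric matrices with graph $G$ that satisfy \eqref{eq:scaling} and $\dist(\mu,\Lambda(A))\ge\theta$. Then some term depends on more than $n/2$ diagonal entries.
\end{proposition}

\begin{proof}
For $b\in\{0,1\}^n$ let $A_b=\frac13\big(L+\frac\eta2\diag(b)\big)$, which satisfies \eqref{eq:scaling}. The matrix $A_0$ has one zero eigenvalue and the others are at least $\eta/3$. So it is admissible and its count is $1$.

Suppose that $b$ has at least $n/2$ ones. Write a vector $\psi$ as $\psi_0+\psi_1$, with $\psi_0$ constant and $\psi_1$ orthogonal to the constants. Then $\norm{\diag(b)\psi}^2\ge\frac14\norm{\psi_0}^2-\norm{\psi_1}^2$, and hence
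\[
3\,\psi^TA_b\psi\ge\frac\eta8\norm{\psi_0}^2+\frac\eta2\norm{\psi_1}^2 .
\]
Thus $A_b\succeq2\theta I$, so $A_b$ is admissible and its count is $0$.

Assume that every term depends on at most $K$ diagonal entries. Extending the terms arbitrarily where they are undefined, we see that their sum is a multilinear polynomial in $b$ of degree at most $K$. We symmetrize it as in \cite{MP69}. Its average over the vectors with $k$ ones is a polynomial in $k$ of degree at most $K$. This polynomial equals $1$ at $k=0$ and vanishes at the $\lfloor n/2\rfloor+1$ integers in $[n/2,n]$. Therefore $K>n/2$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The spectral projector of a gapped sparse matrix is in general only approximately local, but its trace is exactly a sum of local terms. The radius needed is of order $1/\theta$ in every dimension, and this order is optimal. For a fixed gap width, the formula allows one to locate and label all gaps, and hence to find the Fermi level, in deterministic linear time on all bounded degree classes with property~A. It also has a definite limit, since locality fails on expanders.

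We leave two questions open. The first is whether the charges can be evaluated cheaply enough to compete with sparse factorizations in three dimensions. The second is whether some nonlocal algorithm can label a gap in nearly linear time for every sparse symmetric matrix.

\end{document}
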